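# Electing the Uncovered Without Learning the Truth: A Jury Theorem for Noisy Tournaments

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the correct comparisons between $m$ alternatives contain cycles, there may be no alternative that beats all others, but there is always an *uncovered* one, which beats every other alternative in at most two steps. We ask how many noisy votes are needed to find one. We use the tournament model of Elkind and Shah, in which each voter reports each comparison correctly with probability $p>1/2$, independently. For fixed $p$, learning the ground truth takes $\Theta(\log m)$ votes. We show that electing an uncovered alternative takes a number of votes that does not depend on $m$. Given $p$, a randomized polynomial-time rule errs, on every ground truth, at most an absolute constant times as often as majority does on two alternatives. This is optimal up to the constant, which is very large in our proof. If $p$ is unknown, three times as many votes suffice. In contrast, $\Omega(\log m)$ votes are needed for the uncovered set of the uncovered set, and for seven standard refinements of the uncovered set.

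## 1 INTRODUCTION

Condorcet's jury theorem [5] concerns two alternatives, one of which is objectively better. If $n$ independent voters each identify it with probability $p>1/2$, then the majority errs with a probability $\varepsilon_n(p)$ that is exponentially small in $n$. Most extensions to $m$ alternatives assume that the truth is a ranking [21, 4]. Elkind and Shah [8] argued that comparisons based on several criteria can make the truth itself cyclic. They introduced a model in which the truth is an arbitrary tournament and each vote is a noisy copy of it.

As they point out, it is then unclear what the best alternative is. Their rule selects the alternative most likely to beat all others in the ground truth. Under their uniform prior, however, such an alternative exists only with probability $m/2^{m-1}$. This leaves open what voting can achieve on all the other ground truths.

Social choice theory offers a standard requirement for this situation. An alternative $b$ *covers* $a$ if $b$ beats $a$ and everything that $a$ beats. In that case there is no reason to elect $a$, so a winner should be *uncovered* [10, 17]. Uncovered alternatives always exist, and an alternative that beats all others is the only uncovered one.

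For fixed $p$, a union bound shows that $O(\log m)$ votes reveal the entire ground truth, and hence an uncovered alternative. With a constant number of votes the task looks much harder. Whether $b$ covers $a$ can depend on a single third alternative that beats $b$ and loses to $a$, while noise creates $\Theta(m)$ false witnesses of this kind. In fact, with high probability *every* alternative is uncovered in the observed majority relation.

**Our Contribution:** We prove a jury theorem for arbitrary ground truths in which the number of alternatives does not appear. Given $p$, a randomized polynomial-time rule elects an uncovered alternative of the ground truth except with probability $C\varepsilon_n(p)$, where $C$ is an absolute constant. No rule has worst-case error below $\varepsilon_n(p)$ (Theorem 1). By comparison, for fixed $n$ and $p$, the success probability of the maximum likelihood rule of [8] tends to zero as $m$ grows, even on transitive truths (Proposition 1).

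The target cannot be narrowed in the usual ways. For fixed $p$, error at most $1/4$ requires $\Omega(\log m)$ votes if the uncovered set is applied twice. The same holds for the iterated uncovered, minimal covering, bipartisan, tournament equilibrium, Copeland, Markov, and Slater sets (Theorem 2).

Finally, we remove the knowledge of $p$ at the price of a factor of three in the number of votes (Theorem 3). If accuracies vary across voters and pairs, subject to a fixed lower bound $p>1/2$, we obtain the weaker bound of $O(\log\log m)$ votes for any fixed error probability (Theorem 4).

These results concern the dependence on $m$, and we make no practical claim. Our proof gives $C\approx2^{1300}$, although only $\ln C$ enters the number of votes.

## 2 RELATED WORK

The tournament model is due to Elkind and Shah [8] and, independently, Azari Soufiani et al. [1]. List and Goodin [14] extend the jury theorem to plurality voting when one option is correct. Caragiannis et al. [4] show that recovering a true ranking under Mallows' model takes logarithmically many votes. Braverman and Mossel [3] approximately recover a ranking from one noisy tournament, and Feige et al. [9] find a maximum by repeating noisy comparisons adaptively. These four works assume a correct option or an underlying order.

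For cyclic truths, Rajkumar et al. [18] place tournament solutions at the top of an estimated ranking, using a number of samples per pair that grows with $m$. Ramamohan et al. [19] study the uncovered set in dueling bandits, where a pair may be resampled without limit. We know of no earlier guarantee for the uncovered set of an arbitrary ground truth with $o(\log m)$ samples of each pair.

Uncovered alternatives are also called *kings*. Landau [12] showed that an alternative with the most wins is a king, and our potential function builds on his argument. Mande et al. [15] find a king with $O(m)$ noiseless queries. Manurangsi and Suksompong [16] study the kings of a noisy tournament itself, whereas we seek a king of the tournament behind the noise.

We borrow several general ideas. Lemma 3 is a version of the fact that one noisy bit can simulate any binary experiment with suitably bounded likelihood ratios [11]. Making adaptive choices from heavily randomized data is a theme of adaptive data analysis [6]. In Lemma 2, the penalty around an approximate minimizer follows Ekeland [7], and testing on differences of candidate sets is in the spirit of Yatracos [20].

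## 3 PRELIMINARIES

Let $A$ be a set of $m\ge2$ alternatives. A *tournament* $T$ specifies, for each pair of distinct alternatives, which one beats the other. The *dominion* $D_a$ is the set of alternatives that $a$ beats. Thus $b\ne a$ covers $a$ exactly when $D_a\subseteq D_b$, and in that case $a\in D_b\setminus D_a$.

**Tournament solutions.** The *uncovered set* $\mathrm{UC}(T)$ consists of the alternatives that nothing covers. We write $\mathrm{UC}^2(T)$ for the uncovered set of the restriction of $T$ to $\mathrm{UC}(T)$, and $\mathrm{UC}^\infty(T)$ for the limit of this iteration. Section 6 also uses the following solutions.

- *The Copeland set* CO consists of the alternatives with the largest dominion.
- *The Markov set* MA consists of the maximizers of the probability distribution $\mu$ satisfying $\mu(a)\,(m-1-|D_a|)=\mu(D_a)$ for all $a$.
- *The Slater set* SL consists of the top alternatives of the rankings that disagree with $T$ on the fewest pairs.
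- *The tournament equilibrium set* TEQ is the union of the minimal retentive sets. A nonempty set $B$ is *retentive* if, for each $b\in B$, it contains the TEQ of the subtournament of alternatives that beat $b$, whenever there are any.

For the top cycle TC, the minimal covering set MC, and the bipartisan set BP, we only need the following standard inclusions [13, 2]:
$$\mathrm{BP}\subseteq\mathrm{MC}\subseteq\mathrm{UC}^\infty\subseteq\mathrm{UC}^2\subseteq\mathrm{UC}\subseteq\mathrm{TC},\qquad \mathrm{CO},\ \mathrm{MA},\ \mathrm{TEQ}\subseteq\mathrm{UC}.\tag{1}$$

**Tail bounds.** By Hoeffding's inequality, a sum of at most $N$ independent terms in $[-b,b]$ deviates from its mean by more than $t$ with probability at most $2e^{-t^2/(2Nb^2)}$. By Chernoff's bound, a sum of independent indicators with mean at most $\nu\le t$ reaches $t$ with probability at most $(e\nu/t)^t$.

## 4 MODEL

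The ground truth is an arbitrary fixed tournament $T^*$, and we assume no prior on it. Each of $n$ voters reports a tournament. The $n\binom m2$ reported comparisons are independent, and each agrees with $T^*$ with probability $p\in(1/2,1)$. A *rule* maps this profile to a single alternative. It may toss coins with efficiently computable biases.

The *majority tournament* $Z$ orients each pair by majority, breaking ties with fair coins. Its pairs are wrong independently, each with probability
$$\varepsilon_n(p)=\Pr[\mathrm{Bin}(n,p)<n/2]+\tfrac12\Pr[\mathrm{Bin}(n,p)=n/2]\le e^{-n(2p-1)^2/2}.$$

Let $\Delta_{ab}$ be the number of voters preferring $a$ to $b$ minus the number preferring $b$ to $a$, and let $\varphi=(1-p)/p$. The maximum likelihood rule of [8] minimizes the score $\sum_{b\ne a}\ln(1+\varphi^{\Delta_{ab}})$.

**Proposition 1.** *Fix $n$ and $p$, and let $T^*$ be transitive. As $m\to\infty$, the probability that the top alternative of $T^*$ is a maximum likelihood winner tends to $0$.*

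*Proof.* Fix $j$ and consider the top $j$ alternatives. Their scores consist of bounded contributions from their mutual comparisons, plus $j$ independent sums of $m-j$ iid nonconstant terms, all with the same distribution. By the central limit theorem, the top alternative has the best of these scores with probability tending to $1/j$. Since $j$ is arbitrary, the claim follows. □

The same proof applies to the Borda count and to the rules of Copeland and Tideman, the latter in the simplified Dodgson form studied in [8].

## 5 ELECTING AN UNCOVERED ALTERNATIVE

**Theorem 1.** *There are an absolute constant $C$ and a randomized polynomial-time rule which, given $p$ and the profile, elects a member of $\mathrm{UC}(T^*)$ with probability at least $1-C\varepsilon_n(p)$, for all $m$, $n$, $p$, and $T^*$. Conversely, for all $m\ge2$, $n$, and $p$, every rule fails to do so with probability at least $\varepsilon_n(p)$ on some $T^*$.*

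Hence $n\ge2\ln(C/\beta)/(2p-1)^2$ votes give error at most $\beta$. By (1), the same guarantee holds for the top cycle.

The rule repeatedly shrinks both a shortlist of candidates and the set of alternatives on which they are compared. Section 5.1 shows that very rough statistics suffice for one such step. Section 5.2 obtains these statistics while revealing little about any single comparison. At the end only a bounded number of comparisons matter, and each is still wrong with probability $O(\varepsilon_n(p))$.

### 5.1 SHRINKING THE PROBLEM

Dominions and covering refer to $T^*$ unless stated otherwise. A *frame* $F=(S,\mathcal H,Y,L)$ consists of

- a nonempty *shortlist* $S\subseteq A$,
- a nonempty family $\mathcal H$ of *panels* $H$ with $S\subseteq H\subseteq A$,
- a *reference set* $Y\subseteq A$, and
- a *weight* $L\in[1,2]$.

The frame has *size at most $N$* if it has at most $N$ panels, each with at most $N$ elements. For $X,X'\subseteq A$, define
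$$\delta(X,X')=\max_{H\in\mathcal H}|H\cap(X\setminus X')|,\qquad \psi(X,X')=L\,\delta(X,X')-|S\cap(X'\setminus X)|.$$
As an argument of $\delta$ or $\psi$, an alternative $v$ stands for $D_v$. Thus $\psi(Y,v)$ penalizes $v$ for failing to beat members of $Y$, and rewards it for its other wins on the shortlist.

For $R\ge0$, the frame is *$R$-valid* if the following hold.

- **(V1)** Some $v\in S$ has $\psi(Y,v)\le R$.
- **(V2)** If $v\in S$ and $\psi(Y,v)\le2R$, then every alternative covering $v$ lies in $S$.

The *initial frame* $(A,\{A\},\emptyset,1)$ has size at most $m$ and is $R$-valid for every $R\ge0$.

**Lemma 1.** *Both $\delta$ and $\psi$ satisfy the triangle inequality, and $\psi\le2\delta$. In an $R$-valid frame, every minimizer of $\psi(Y,\cdot)$ over $S$ belongs to $\mathrm{UC}(T^*)$.*

*Proof.* The triangle inequality for $\delta$ follows from $X\setminus X''\subseteq(X\setminus X')\cup(X'\setminus X'')$. As every panel contains $S$,
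$$\psi(X,X')=L\max_{H}|(H\setminus S)\cap(X\setminus X')|+(L-1)|S\cap(X\setminus X')|+\big(|S\cap X|-|S\cap X'|\big),$$
and each of the three terms satisfies the triangle inequality. The bound $\psi\le2\delta$ holds because $L\le2$.

Suppose that $b$ covers a minimizer $v$. By (V1) and (V2), $b\in S$. We have $\delta(v,b)=0$ and $v\in S\cap(D_b\setminus D_v)$, so $\psi(v,b)\le-1$. Hence $\psi(Y,b)<\psi(Y,v)$, a contradiction. □

Given parameters $N$, $r$, and $K$, we access $T^*$ through two kinds of queries.

- A *count* asks for $|H\setminus D_v|$ or $|H\cap(D_u\setminus D_v)|$, where $u\ne v$ and $H$ is any given set of at most $N$ alternatives. Its *tolerance* is $r$.
- A *poll* asks what fraction of a given set of $K$ alternatives beats a given alternative. Its tolerance is $1/4$.

An answer is *accurate* if it is within the tolerance of the true value. The next lemma is the core of the proof.

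**Lemma 2.** *Let $K\ge1$ be an integer, $r\ge1$, $0<\kappa\le1$, and $E=Kr$. There is a deterministic polynomial-time procedure that takes $R\ge100E$ and a frame of size at most $N$ and weight $L\le2-\kappa$. It asks at most $7N^3$ queries in at most four rounds, and returns a frame of size at most $1200E/\kappa$ and weight at most $L+\kappa$. If the input is $R$-valid and all answers are accurate, then the output is $20E$-valid.*

*Proof.* If a step below cannot be carried out, or the result is too large, the procedure returns $(\{a\},\{\{a\}\},\emptyset,1)$ for an arbitrary $a$. From now on we assume a valid input and accurate answers, and we will see that this does not happen. Counts estimate $\delta$ within $r$, and hence $\psi$ within $3r$. Note that $r\le E$.

**Round 1: possible coverings.** Estimate $\delta(a,b)$ for all distinct $a,b\in S$, and $\psi(Y,v)$ for all $v\in S$. Form a digraph $G$ on $S$ with an arc from $a$ to $b$ if the estimate of $\delta(a,b)$ is at most $r$. If $b\in S$ covers $a\in S$, this arc is present. Every arc has $\delta(a,b)\le2r$. Write $a\leadsto b$ if $G$ has a path from $a$ to $b$ with fewer than $K$ arcs, possibly none. Then
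$$a\leadsto b\quad\Longrightarrow\quad\delta(a,b)\le2E\ \text{ and }\ \psi(a,b)\le4E.\tag{2}$$

A *sink component* is a strongly connected component that no arc leaves. Suppose that some sink component $B$ has fewer than $K$ members, each with estimated $\psi(Y,\cdot)$ at most $2R-3r$. By (V2), an alternative covering a member of $B$ lies in $S$, and therefore in $B$. The frame $(B,\{B\},\emptyset,1)$ then meets all the requirements, and we return it. Assume from now on that there is no such component.

*Claim.* For each $v\in S$ with $\psi(Y,v)\le R+10E$, we can find a set $Q(v)$ of $K$ vertices and a vertex $x(v)\in Q(v)$ such that $v\leadsto q\leadsto x(v)$ for all $q\in Q(v)$.

If some vertex is at distance exactly $K-1$ from $v$, take it as $x(v)$, and let $Q(v)$ be a shortest path to it. Otherwise $v\leadsto w$ for every $w$ reachable from $v$. Take a sink component $B$ reachable from $v$. By (2), its members have estimated $\psi(Y,\cdot)$ at most $R+17E\le2R-3r$, so $|B|\ge K$. Choose any $x(v)\in B$, and let $Q(v)$ consist of the $K$ members of $B$ with the smallest distance to $x(v)$. These distances are less than $K$, which proves the claim.

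**Round 2: a new reference set.** Let $U$ be the union of the panels. For a set $Q$ of $K$ alternatives, let $Y[Q]$ be the set of $c\in U$ for which the poll of $Q$ on $c$ returns at least $1/2$. Each $c\in Y[Q]$ lies in $D_q$ for at least $K/4$ members $q\in Q$. Each $c\in U\setminus Y[Q]$ lies outside $D_q$ for at least $K/4$ members. Double counting within each panel gives, for every set $X$,
$$\delta(X,Y[Q])\le4\max_{q\in Q}\delta(X,q),\qquad\delta(Y[Q],X)\le4\max_{q\in Q}\delta(q,X).\tag{3}$$

Let $u\in S$ minimize the estimate of $\psi(Y,\cdot)$, so that
$$\psi(Y,u)\le\min_{v\in S}\psi(Y,v)+6E\le R+6E.$$
Put $x=x(u)$, and use polls to compute $Y'=Y[Q(u)]$. By (2) and (3),
$$\delta(u,Y')\le8E,\qquad\delta(Y',x)\le8E.\tag{4}$$
For $v\in S$, the triangle inequality gives $\psi(Y,v)\le\psi(Y,u)+16E+\psi(Y',v)$. Consequently
$$\psi(Y',v)\ge-22E\qquad\text{and}\qquad\psi(Y,v)\le R+22E+\psi(Y',v).\tag{5}$$

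**Round 3: a smaller shortlist.** Define
$$f(v)=\psi(Y',v)+\kappa\,\delta(Y',v),$$
which is $\psi(Y',v)$ computed with weight $L+\kappa$. By Lemma 1 for that weight, $f(v)\le2\delta(Y',v)$ and $f(b)\le f(a)+2\delta(a,b)$.

Estimate $f$ on $S$ within $3r$. While doing so, record for each $v$ the panel $H_v$ with the largest estimate of $|H\cap(Y'\setminus D_v)|$. Then
$$|H_v\cap(Y'\setminus D_v)|\ge\delta(Y',v)-2E.\tag{6}$$
Let $W$ be the set of $v\in S$ whose estimated $f(v)$ is at most $63E$. It contains every $v\in S$ with $f(v)\le60E$, and its members have $f(v)\le66E$. Put $\rho=88E/\kappa$. By (5), each $v\in W$ satisfies
$$\delta(Y',v)\le\rho,\qquad|S\cap(D_v\setminus Y')|=L\,\delta(Y',v)-\psi(Y',v)\le3\rho.\tag{7}$$
So each member of $W\cap Y'$ loses to at most $\rho$ members of $W\cap Y'$, and each member of $W\setminus Y'$ beats at most $3\rho$ members of $W\setminus Y'$. In a tournament on $s$ vertices, the average numbers of wins and of losses are both $(s-1)/2$. Hence
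$$|W|\le(2\rho+1)+(6\rho+1)\le9\rho.$$

Let $S'$ be the set of $v\in W$ that can be reached, within the induced digraph $G[W]$, from at least $K$ vertices, counting $v$ itself. Any arc of $G[W]$ that starts in $S'$ ends in $S'$.

We show that $S'$ contains a good candidate. By (2), $\psi(Y,x)\le R+10E$, so the claim applies to $x$. Let $x'=x(x)$. Every vertex $w$ on a shortest path from some $q\in Q(x)$ to $x'$ satisfies $x\leadsto q\leadsto w$. By (2) and (4), $\delta(Y',w)\le12E$, so $f(w)\le24E$ and $w\in W$. Since also $x\leadsto x'$, we obtain
$$x'\in S',\qquad\delta(Y',x')\le10E.\tag{8}$$

**Round 4: smaller panels.** The vertices that lead to $v$ share almost all of its losses, so polling them locates those losses. For each $v\in S'$, a backward breadth-first search gives a set $P_v\subseteq W$ of $K$ vertices with $q\leadsto v$ for all $q\in P_v$. Compute $Y_v=Y[P_v]$. By (2), (3), and (7),
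$$\delta(Y_v,v)\le8E,\qquad\delta(Y',Y_v)\le4\rho.\tag{9}$$
Define $H'_v=S'\cup\big(H_v\cap(Y'\setminus Y_v)\big)$, and return
$$F'=\big(S',\ \{H'_v:v\in S'\},\ Y',\ L+\kappa\big).$$
Its size is at most $13\rho\le1200E/\kappa$. The four rounds use at most $N^3+N(N+1)$, $N^2$, $N(N+1)$, and $N^3$ queries, for a total of at most $7N^3$.

**Validity.** Let $\delta'$ and $\psi'$ be the functions of $F'$. Since $H'_v\subseteq H_v$, we have $\delta'\le\delta$. By (8), $\psi'(Y',x')\le20E$, which is (V1).

Let $v\in S'$. An element of $H_v\cap(Y'\setminus D_v)$ that is missing from $H'_v$ lies in $H_v\cap(Y_v\setminus D_v)$. By (6) and (9), $\delta'(Y',v)\ge\delta(Y',v)-10E$. As $S'\subseteq S$, it follows that
$$\psi'(Y',v)\ge f(v)-20E.$$
Now suppose that $\psi'(Y',v)\le40E$ and that $b$ covers $v$. Then $\psi(Y',v)\le f(v)\le60E$, and (5) gives $\psi(Y,v)\le R+82E\le2R$. By (V2) for the input frame, $b\in S$, so $G$ has an arc from $v$ to $b$. Moreover $f(b)\le f(v)\le60E$, so $b\in W$. Therefore $b\in S'$, which is (V2). □

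### 5.2 SPLITTING A COMPARISON

Every round needs fresh data, and the number of rounds grows with $m$. We therefore turn each majority comparison into many very weak ones.

**Lemma 3.** *Let $\gamma_1,\dots,\gamma_s>0$ have sum at most $1/100$, and let $\hat\varepsilon\in[0,1/4]$. There is an efficient randomized procedure that turns a sign $z$ into signs $X_1,\dots,X_s$ with the following properties. If $z$ differs from a fixed sign $\tau$ with probability $\varepsilon\le1/4$, then*

*(a) $\Pr[z\ne\tau\mid X_1,\dots,X_s]\le2\varepsilon$, and*

*(b) $\big|\mathbb E[X_i/\gamma_i\mid X_1,\dots,X_{i-1}]-\tau\big|\le5|\varepsilon-\hat\varepsilon|$ for every $i$.*

*If $\hat\varepsilon=0$, then given $z$ the $X_i$ are independent with means $\gamma_iz$.*

*Proof.* Let $P_z(x)=\prod_i(1+\gamma_izx_i)/2$. The ratio $P_{-z}/P_z$ lies in $[0.97,1.03]$, and so does the ratio of the marginals on any prefix. With $\lambda=\hat\varepsilon/(1-2\hat\varepsilon)\le1/2$, sample from
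$$\Lambda_z=P_z+\lambda(P_z-P_{-z}).$$
This is a probability distribution, as $\Lambda_z/P_z\in[0.98,1.02]$. Its marginals have the same closed form, so the signs can be drawn one at a time. For $\hat\varepsilon=0$ it equals $P_z$.

We have $\Lambda_{-\tau}/\Lambda_\tau\le1.1$. By Bayes' rule, the probability in (a) is at most $1.1\varepsilon/(1-\varepsilon)\le2\varepsilon$.

The distribution of $(X_1,\dots,X_s)$ is
$$(1-\varepsilon)\Lambda_\tau+\varepsilon\Lambda_{-\tau}=(1-\theta)P_\tau+\theta P_{-\tau},\qquad\theta=\frac{\varepsilon-\hat\varepsilon}{1-2\hat\varepsilon}.$$
Here $\theta$ may be negative, and $|\theta|\le2|\varepsilon-\hat\varepsilon|\le1/2$. Let $w$ be the ratio $P_{-\tau}/P_\tau$ on the observed prefix. The expectation in (b) equals $\tau\big(1-2\theta w/(1-\theta+\theta w)\big)$, which is within $2.1|\theta|$ of $\tau$. □

Apply the lemma independently to every pair of $Z$. This gives *weak copies* $X_1,\dots,X_s$, which we write as sign matrices with $X_i(b,a)=-X_i(a,b)$. Copy $i$ estimates the indicator of $b\in D_a$ by
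$$M(a,b)=\tfrac12\big(1+X_i(a,b)/\gamma_i\big),\qquad M(a,a)=0.$$
It answers the two kinds of counts, and polls, by
$$\sum_{c\in H}\big(1-M(v,c)\big),\qquad\sum_{c\in H}M(u,c)\big(1-M(v,c)\big),\qquad\frac1K\sum_{q\in Q}M(q,c).\tag{10}$$
Within each sum, different terms depend on different pairs. For the second sum this uses the fact that the term $c=u$ is zero. Both $|M|$ and $|1-M|$ are at most $1/\gamma_i$.

### 5.3 THE RULE

We allow a small error in the assumed noise rate, which will be useful in Section 7.

**Proposition 2.** *Suppose that $Z$ differs from $T^*$ on each pair independently with probability $\varepsilon\le1/4$. Given $Z$ and a fixed $\hat\varepsilon\in[0,1/4]$ with $|\hat\varepsilon-\varepsilon|\le m^{-1/2}$, a randomized polynomial-time algorithm finds a member of $\mathrm{UC}(T^*)$ except with probability $O(\varepsilon)$. The implied constant is absolute.*

*Proof.* Let $k_0=2^{27}$, and let $k_1$ be the least power of two with $k_1\ge k_0$ and $k_1^{16}\ge m$. The *levels* are the powers of two $k$ with $k_0<k\le k_1$.

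**The algorithm.** Let $F_{k_1}$ be the initial frame. Going through the levels in decreasing order, obtain $F_{k/2}$ from $F_k$ by Lemma 2 with
$$N=k^{16},\quad r=k^{11},\quad K=k^3,\quad\kappa=1/k,\quad R=20(2k)^{14}.$$
Then $E=k^{14}$ and $R\ge100E$. The output has size at most $1200k^{15}\le(k/2)^{16}$, and $20E$ is the value of $R$ at the next level. The weights stay below $2$.

Each round of level $k$ is answered by (10) from a new weak copy with $\gamma=1/k$. These biases sum to at most $4/k_0$, so Lemma 3 applies. All frames and queries are functions of the weak copies.

After all frames have been computed, we *audit* each level with $\hat\varepsilon\le k^{-7}$. The audit *fails* if some answer at that level differs by more than half its tolerance from the value of the query in $Z$. Let $\ell$ be the largest level whose audit fails, or $k_0$ if there is none. Output a minimizer of $\psi(Y,\cdot)$ over the shortlist of $F_\ell$, computed with the dominions of $Z$.

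**Three bad events.** Define the following.

- $\mathcal B_k$: some answer at level $k$ differs from the true value by more than a quarter of its tolerance.
- $\mathcal C_k$: for some query at level $k$, the values in $Z$ and $T^*$ differ by more than a quarter of its tolerance.
- $\mathcal D_k$: $Z$ is wrong on some pair $\{v,c\}$, where $v$ is in the shortlist of $F_k$ and $c$ is in one of its panels.

We claim that the error probability is at most
$$\sum_{k\text{ unaudited}}\Pr[\mathcal B_k]+\sum_{k\text{ audited}}\Pr[\mathcal C_k]+\sum_{k\text{ audited}}\Pr[\mathcal B_k\cap\mathcal D_k]+\Pr[\mathcal D_{k_0}].\tag{11}$$
Suppose that none of the events in (11) occurs. At each level above $\ell$, all answers are within three quarters of their tolerance of the truth. By Lemma 2, $F_\ell$ is valid. If $\ell>k_0$, its failed audit and the absence of $\mathcal C_\ell$ imply $\mathcal B_\ell$. So $\mathcal D_\ell$ does not occur, whether or not $\ell=k_0$. The final minimization therefore uses the true values of $\psi$, and its result is uncovered by Lemma 1.

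**Bounding $\mathcal B_k$.** Put $\eta=|\hat\varepsilon-\varepsilon|$. Every level has $(k/2)^{16}<m$, so
$$\eta\le256k^{-8}\le k^{-7}/2.\tag{12}$$
Condition on the copies used in earlier rounds. This fixes the queries of the current round, and different pairs remain independent. By Lemma 3(b), each $M(a,b)$ has bias at most $3\eta$, so each term of a count has bias at most $6\eta+9\eta^2\le9\eta$. By (12), the bias of every answer is at most an eighth of its tolerance.

By Hoeffding's inequality, an answer deviates from its mean by a further eighth with probability at most $2e^{-k^2/128}$ for a count, and $2e^{-k/2048}$ for a poll. Hence
$$\Pr[\mathcal B_k]\le b_k:=14k^{48}e^{-k/2048}.$$
At an unaudited level, (12) gives $\varepsilon\ge k^{-7}/2$, and so $\Pr[\mathcal B_k]\le2\varepsilon k^7b_k$.

**Bounding $\mathcal C_k$ and $\mathcal D_k$.** Now condition on all weak copies. This fixes the frames, the queries, and whether each $\mathcal B_k$ occurs. By Lemma 3(a), the pairs of $Z$ are still wrong independently, each with probability at most $2\varepsilon$. The event $\mathcal D_k$ involves at most $N^3=k^{48}$ pairs, so
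$$\Pr[\mathcal B_k\cap\mathcal D_k]\le2\varepsilon k^{48}b_k,\qquad\Pr[\mathcal D_{k_0}]\le2\varepsilon k_0^{48}.$$

A count depends on at most $2N$ pairs, and reversing one changes it by at most $1$. It can therefore cause $\mathcal C_k$ only if at least $r/4$ of these pairs are wrong. A poll can do so only if at least $K/16$ of its at most $K$ pairs are wrong.

At an audited level, (12) gives $\varepsilon\le2k^{-7}$, so $16e\varepsilon k^5\le1/2$. Chernoff's bound limits the two probabilities to $(16e\varepsilon k^5)^{r/4}$ and $(32e\varepsilon)^{K/16}$. Both are at most $(16e\varepsilon k^5)^k$. Thus
$$\Pr[\mathcal C_k]\le7k^{48}\cdot16e\varepsilon k^5\cdot2^{1-k}.$$

Each sum in (11) is now at most $\varepsilon$ times a convergent series that does not depend on $m$. □

*Proof of Theorem 1.* If $\varepsilon_n(p)>1/4$, the upper bound is trivial for $C\ge4$. Otherwise, apply Proposition 2 to the majority tournament with $\hat\varepsilon=\varepsilon=\varepsilon_n(p)$.

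For the converse, take two transitive tournaments that differ only in the order of their top two alternatives. A correct winner identifies which of them is the truth. When they are equally likely, the optimal test follows the majority on that pair, and it errs with probability $\varepsilon_n(p)$. □

## 6 FINER TOURNAMENT SOLUTIONS

We now show that a second application of the uncovered set already brings back the dependence on $m$. Let $\chi=(2p-1)^2/(p(1-p))$.

**Theorem 2.** *Let $\mathcal S$ be one of $\mathrm{UC}^2$, $\mathrm{UC}^\infty$, MC, BP, TEQ, CO, MA, and SL, and let $m\ge4$. For every rule, even one that knows $p$, there is a ground truth $T^*$ on which it elects an alternative outside $\mathcal S(T^*)$ with probability at least*
$$\frac13-\frac{2(1+\chi)^n}{\sqrt{m-3}}.$$
*Consequently, for fixed $p$, the number of votes needed for worst-case error at most $1/4$ is $\Theta(\log m)$.*

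*Proof.* Suppose that $T_1,\dots,T_h$ arise from a tournament $T_0$ by reversing disjoint sets of at most two pairs. Let $P_i$ be the distribution of the profile under $T_i$. Under $P_0$, the ratios $P_i/P_0$ are independent and have mean $1$. Their second moments are at most $(1+\chi)^{2n}$, because $p^2/(1-p)+(1-p)^2/p=1+\chi$.

Put $\xi=(1+\chi)^n/\sqrt h$, and let $w$ be the elected alternative. For every set $B$ and all distinct $a_1,\dots,a_h$, the Cauchy–Schwarz inequality gives
$$\frac1h\sum_iP_i[w\in B]\le P_0[w\in B]+\xi,\qquad\frac1h\sum_iP_i[w=a_i]\le\xi.\tag{13}$$
The first bound holds since the average ratio has variance at most $\xi^2$. The second follows from $P_i[w=a_i]\le(1+\chi)^nP_0[w=a_i]^{1/2}$.

**All solutions except SL.** In $T_0$, let $x$ beat $y$, $y$ beat $z$, and $z$ beat $x$. All three beat $q_1,\dots,q_{m-3}$, which are ordered transitively. After rotating the names $x,y,z$, we may assume that $P_0[w\in\{x,y\}]\le2/3$. Obtain $T_i$ by letting $q_i$ beat $x$ and $z$. By (13), it suffices to show that $\mathcal S(T_i)\subseteq\{x,y,q_i\}$.

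In $T_i$, the alternative $y$ covers every $q_j$ with $j\ne i$, while each of $x,y,q_i$ reaches all others in at most two steps. So
$$\{x,y,q_i\}\subseteq\mathrm{UC}(T_i)\subseteq\{x,y,z,q_i\}.$$
By (1), it remains to exclude $z$.

- Among these four alternatives, $z$ beats only $x$, and $q_i$ beats both $z$ and $x$. Thus $z\notin\mathrm{UC}^2(T_i)$, which also settles $\mathrm{UC}^\infty$, MC, and BP.
- The alternative $y$ loses once and $z$ loses twice, so $z\notin\mathrm{CO}(T_i)$.
- The Markov equations give $\mu(y)\ge\mu(z)+\mu(q_i)$. They also show that $\mu(z)>0$ implies $\mu(q_i)>0$. Hence $z\notin\mathrm{MA}(T_i)$.
- The sets of alternatives beating $z$, $y$, $x$, and $q_i$ have Condorcet winners $y$, $x$, $q_i$, and $y$, respectively. So $\{x,y,q_i\}$ is retentive, and it is properly contained in every retentive set that contains $z$. Hence $z\notin\mathrm{TEQ}(T_i)$.

**The Slater set.** Choose $h=2j+1\in\{m-1,m\}$. Let $T_0$ be the tournament on $\mathbb Z_h$ in which $i$ beats $i+1,\dots,i+j$. If $h<m$, add an alternative that loses to all others. It is last in every optimal ranking, so we ignore it.

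Every vertex has as many wins as losses, so every cut has equally many arcs in both directions. Any ranking therefore has $j(j+1)/2$ disagreements across the cut after position $j$, and likewise across the cut after position $j+1$. The *rotations* $(i+1,i+2,\dots,i)$ have exactly $j(j+1)/2$ disagreements in total. An optimal ranking thus has none among its first $j+1$ positions and none among its last $j+1$ positions. This forces it to be a rotation.

Obtain $T_i$ by reversing the pair $\{i,i+1\}$. This improves the rotation starting at $i+1$ by one, worsens the other rotations, and improves any other ranking by at most one. So $\mathrm{SL}(T_i)=\{i+1\}$, and the second bound in (13) limits the average success probability to $\xi$.

The lower bound of $\Omega(\log m)$ votes follows. For the matching upper bound, note that $Z=T^*$ except with probability $\binom m2\varepsilon_n(p)$. □

## 7 AGNOSTIC RULES

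Elkind and Shah [8] stress that the noise level is rarely known. In our setting it can be estimated well enough from the votes.

**Theorem 3.** *There is a randomized polynomial-time rule that is not given $p$ and, for all $m$, $n\ge3$, $p$, and $T^*$, elects a member of $\mathrm{UC}(T^*)$ except with probability $O(\varepsilon_{\lfloor n/3\rfloor}(p))$. The implied constant is absolute.*

*Proof.* Form the majority tournaments of three disjoint groups of $\lfloor n/3\rfloor$ voters, and let $\varepsilon$ be their common error rate. We may assume $\varepsilon\le1/4$. Let $d$ be the fraction of pairs on which the first two tournaments disagree. Its mean is $2\varepsilon(1-\varepsilon)$, and its variance is at most $2\varepsilon/\binom m2$.

Define $\hat\varepsilon\in[0,1/4]$ by $2\hat\varepsilon(1-\hat\varepsilon)=\min\{d,3/8\}$. The function $2t(1-t)$ has slope at least $1$ on $[0,1/4]$, so $|\hat\varepsilon-\varepsilon|\le|d-\mathbb Ed|$. By Chebyshev's inequality, this exceeds $m^{-1/2}$ with probability at most $4\varepsilon$. Apply Proposition 2 to the third tournament, which is independent of $\hat\varepsilon$. □

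So far all comparisons have been equally reliable. Lemma 2 also gives a guarantee without this assumption.

**Theorem 4.** *Suppose that the reported comparisons are independent, and each is correct with its own probability, which is at least $p>1/2$. There is a randomized polynomial-time rule which, given only the profile and $\beta\in(0,1)$, elects a member of $\mathrm{UC}(T^*)$ except with probability*
$$\beta+O\big(\varepsilon_n(p)\ln^{48}(m/\beta)\big).$$
*In particular, for fixed $p$ and any fixed error probability, $O(\log\log m)$ votes suffice.*

*Proof.* The pairs of $Z$ are wrong independently, each with probability at most $\varepsilon=\varepsilon_n(p)$. Let $k=\lceil C_0\ln(m/\beta)\rceil$ for a large absolute constant $C_0$. We may assume $\varepsilon k^{48}\le1$.

Start with the initial frame. For $N=m,m/5,m/25,\dots$, as long as $N>k^{16}$, apply Lemma 2 with
$$r=N/k^5,\quad K=k^3,\quad\kappa=1/k,\quad R=100N/k^2.$$
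The output has size at most $1200N/k\le N/5$, and $20E=20N/k^2$ is the next value of $R$. Answer each round from a new weak copy with $\gamma=1/k$, taking $\hat\varepsilon=0$. There are at most $\ln m$ steps, so the weights stay below $2$ and the biases sum to at most $1/100$. At most $8m^3$ queries are asked. In the final frame, output a minimizer of $\psi(Y,\cdot)$ computed from $Z$.

Given $Z$ and the earlier rounds, each answer is unbiased for the value of its query in $Z$. By Hoeffding's inequality, it misses this value by more than half its tolerance with probability at most $2e^{-N/(8k^{14})}$ for a count, and $2e^{-k/128}$ for a poll. These probabilities sum to at most $\beta/2$.

Given all weak copies, Lemma 3(a), applied to each pair with its own error rate, shows that the pairs of $Z$ are wrong independently with probability at most $2\varepsilon$. By Chernoff's bound, the values of a query in $Z$ and $T^*$ differ by more than half its tolerance with probability at most $(8e\varepsilon k^5)^{r/2}$ for a count, and $(16e\varepsilon)^{K/8}$ for a poll. Both are at most $2^{-k}$, so these probabilities also sum to at most $\beta/2$.

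Thus the final frame is valid except with probability $\beta$. The final minimization uses at most $k^{48}$ pairs, and $Z$ is wrong on one of them with probability at most $2\varepsilon k^{48}$. Lemma 1 completes the proof. □

## 8 DISCUSSION

In the tournament model, electing an uncovered alternative is as reliable, up to a constant factor, as deciding between two alternatives. This holds for every ground truth, and for juries far too small to learn it. The eight refinements in Theorem 2 need as many votes, in order of magnitude, as the whole tournament.

Several questions remain. We have not classified the Banks set, another refinement of the uncovered set. Our main lower-bound construction does not apply to it, because $z$ is a Banks winner of $T_i$ for $i\ge2$. We also do not know whether the number of votes must grow with $m$ when accuracies differ across pairs.

Finally, the constant in Theorem 1 is far too large for applications. It would be interesting to determine its optimal value, and to find a rule with the same guarantee that is simple enough to use.
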